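# Optimal tracking error for resource allocation in open multi-agent systems with arbitrary topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a network can follow the solution of a resource allocation problem when resource moves only through random pairwise interactions and agents are replaced at random times. For smooth, strongly convex costs and uniformly activated edges, we obtain the smallest mean square error achievable by any algorithm. The result holds on every connected graph and for every replacement rate, up to a factor that depends on neither, and is expressed through the square root of a reweighted Laplacian. The lower bound applies even to a central planner who knows all future replacements. It is attained by a distributed algorithm that does not know the replacement rate, provided that arriving agents inherit the state of their predecessors. For arbitrary activation rates, the bounds match up to a polylogarithmic factor.

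## I. Introduction

A group of $n$ agents with local costs $f_i:\mathbb R\to\mathbb R$ has to share a budget $b$ by solving

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\qquad\sum_{i=1}^n x_i=b.\tag{1}$$

In an *open* system, agents keep being replaced. The minimizer therefore never settles, and an algorithm must be judged by the error it sustains in the long run.

Monnoyer de Galland, Vizuete, Hendrickx, Frasca and Panteley [1] bounded this error for the Random Coordinate Descent algorithm (RCD) of [2], on complete graphs and for rare replacements. Such a bound does not tell how much of the error is due to the algorithm and how much is imposed by openness.

We answer this question on every graph. Suppose that each edge is activated at rate $1$ and each agent is replaced at rate $r$. Let $\sigma$ be the positive solution of

$$\sigma_i^2=\sum_{j\sim i}\min(\sigma_i,\sigma_j),\qquad i=1,\dots,n,\tag{2}$$

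and let $L$ be the Laplacian with edge weights $\min(\sigma_i,\sigma_j)$. For independent and identically distributed costs, the minimax error over all algorithms is of order

$$\sum_{k=2}^n\frac{r}{r+\sqrt{\lambda_k(L)}}.$$

For adversarial costs, one further explicit term is added (Theorem 2). The optimum can be far below the error of RCD. On a cycle with $r=n^{-2}$, it is of order $(\log n)/n$, whereas the worst-case error of RCD is at least of order $n$.

These formulas follow from a statement about individual trajectories (Proposition 2 and Theorem 1). On every graph, a local linear algorithm follows any moving target within an absolute constant factor of a central planner who knows that target in advance.

### A. State of the art

The analysis of [1] was extended in [3] to general graphs and heterogeneous agents, with a bound on the displacement of the minimizer that is independent of $n$. The regret of RCD was bounded in [4], which leaves open both lower bounds and the possibility of better algorithms. A different open allocation model, with temporally coupled quadratic costs, is treated in [5]. These works give upper bounds for particular algorithms.

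The closest algorithm-independent result is [6]. It bounds the error of average consensus in open systems from below through the age of the available information. Our obstruction is different: it comes from moving resource at unpredictable times, and it persists under full information.

In closed systems, momentum is known to replace the spectral gap by its square root [7], and Jacobi polynomial iterations exploit the spectral dimension [8]. For Poisson activations, [9] obtains an accelerated rate involving the spectral gap and the largest effective resistance of an edge. Such rates do not determine the error under persistent perturbations, which depends on the whole spectrum, as is known for noisy averaging [10].

Several tools below are borrowed. Laplacian square roots arise in linear-quadratic consensus [11], and aiming at an exponential average of the future target is standard in linear-quadratic tracking [12]. We treat activations as multiplicative noise, as in mean-square small-gain analysis [13], and use a causal version of the Littlewood–Paley decomposition.

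## II. Problem statement

Let $u_1,\dots,u_n$ be the canonical basis of $\mathbb R^n$, let $\mathbf 1$ be the vector of ones, and let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Inverses of Laplacians and of their square roots are taken on $\mathbf 1^\perp$. The letter $C$ denotes absolute constants that may change from line to line.

For a random signal $y$, we write
$$\|y\|_T^2=\mathbb E\int_0^T\|y(t)\|^2dt.$$
By causality and Plancherel's identity, a bound on the frequency response of a stable filter also bounds its gain for $\|\cdot\|_T$.

### A. Resource allocation problem

We use the class of costs of [1].

**Assumption 1.** Each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth, and has its minimizer in $[-1,1]$.

We set $\kappa=\beta/\alpha$ and $B=1+|b|/n$.

### B. Interactions and function replacement

**Assumption 2.** The graph $G=(V,E)$ is simple and connected, with $n\ge2$. Edge $e$ is activated at rate $w_e$ and each agent is replaced at rate $r>0$, according to independent Poisson processes. Time is normalized so that $\min_ew_e=1$.

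The rates are *uniform* if $w_e=1$ for all $e$. On a complete graph, the sequence of events is then that of [1], with $r=p_a/p_e$ in the notation used there. For $e=(i,j)$, we write $u_e=u_i-u_j$.

An *algorithm* starts from a given feasible $x(0)$. When $e$ is activated, it may add a multiple of $u_e$ to $x$, without knowledge of future activations. The allocation is otherwise constant, so it is always feasible. The algorithm is *distributed* if each agent uses only its own cost, its memory, the elapsed time, and the messages received when its edges are activated.

**Assumption 3.** An arriving agent takes over the position, allocation and memory of the departing one. Its cost is chosen in one of two ways.

- *Independent arrivals:* all costs, including the initial ones, are drawn independently from one unknown law.
- *Adversarial arrivals:* each cost is an arbitrary, possibly randomized, function of the past of the whole system.

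Let $x^*(t)$ be the minimizer of (1) at time $t$. Our criterion is the long-run average of the error metric of [1]:

$$\mathrm{Err}=\limsup_{T\to\infty}\frac1T\|x-x^*\|_T^2.$$

We denote by $\mathrm{Err}^*_{\rm ind}$ and $\mathrm{Err}^*_{\rm adv}$ the infimum, over distributed algorithms, of its worst-case value in the two models. The excess cost of a feasible $x$ lies between $\frac\alpha2\|x-x^*\|^2$ and $\frac\beta2\|x-x^*\|^2$, so our results also describe the optimal dynamic regret per unit time.

### C. A reweighted Laplacian

Given weights $c_e>0$, define

$$L=\sum_ec_eu_eu_e^\top,\qquad A=L^{1/2},\qquad\rho_e=u_e^\top A^{-1}u_e,$$

and let $0<\nu_2\le\dots\le\nu_n$ be the nonzero eigenvalues of $A$. Since $L\succeq c_eu_eu_e^\top$, we have

$$u_e^\top L^{-1}u_e\le1/c_e.\tag{3}$$

For uniform rates, we choose $c_{ij}=\min(\sigma_i,\sigma_j)$ with $\sigma$ given by (2), so that $L_{ii}=\sigma_i^2$. For nonuniform rates, we choose $c$ such that $c_e\rho_e=w_e$ for all $e$.

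**Proposition 1.** *In both cases the weights exist and are unique, and*

$$c_e\rho_e\ge w_e,\qquad\frac1{2n}\le\nu_2\le\nu_n\le nw_{\max}.\tag{4}$$

*Moreover, $1\le\sigma_i\le\deg(i)$.*

*Proof.* The maps
$$\sigma\mapsto\Big(\big(\textstyle\sum_{j\sim i}\min(\sigma_i,\sigma_j)\big)^{1/2}\Big)_i\qquad\text{and}\qquad c\mapsto(w_e/\rho_e)_e$$
are homogeneous of degree $1/2$. They are also order preserving, the second by operator monotonicity of the square root. They are thus $\frac12$-contractions for the supremum distance between logarithms, as in [14], and each has a unique positive fixed point.

Equation (2) gives $\sigma_i\le\deg(i)$, with equality where $\sigma$ is smallest. Hence $\sigma_i\ge1$ for all $i$. For uniform rates and an endpoint $i$ of $e$, Cauchy–Schwarz gives

$$1=(u_e^\top u_i)^2\le\rho_e\,u_i^\top Au_i\le\rho_e\|Au_i\|=\rho_e\sigma_i.$$

Thus $c_e\rho_e\ge1$. In addition, $1\le c_e\le n$.

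For nonuniform rates, (3) gives $2/\nu_n\le\rho_e\le\sqrt{2/c_e}$. Hence $1/2\le c_e\le w_{\max}\nu_n/2$.

The nonzero eigenvalues of the unweighted Laplacian of a connected graph lie in $[n^{-2},n]$. Therefore $\nu_2^2\ge\min_ec_e/n^2$ and $\nu_n^2\le n\max_ec_e$, which yields (4). ∎

On a $d$-regular graph, $\sigma_i=d$. In general, $\sigma_i$ can be much smaller than the degree: two adjacent hubs with $d$ leaves each have $\sigma_i$ of order $\sqrt d$.

## III. Tracking a moving target

We first set the costs aside and ask how well pairwise exchanges can follow a bounded signal $v(t)\in\mathbb R^n$. The benchmark is the error of the nonlocal flow generated by $A$:

$$\varepsilon[v]=\Pi v-\xi,\qquad\dot\xi=A(\Pi v-\xi),\qquad\xi(0)=0.\tag{5}$$

The transfer function of $v\mapsto\varepsilon[v]$ is $s(sI+A)^{-1}\Pi$. In particular, $\|\varepsilon[v]\|_T\le\|v\|_T$.

### A. Fundamental limitation

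**Proposition 2.** *Let $v$ be bounded and independent of the activations. Every algorithm, even a centralized one that knows the whole trajectory of $v$, satisfies*

$$\limsup_{T\to\infty}\frac1T\|\Pi(x-v)\|_T^2\ \ge\ \limsup_{T\to\infty}\frac1T\|\varepsilon[v]\|_T^2.$$

*Proof.* After projection, we may assume that $x,v\in\mathbf 1^\perp$. We may also assume that $\|x-v\|_T$ is finite for all $T$. Define

$$m(t)=\int_0^\infty Ae^{-A\tau}v(t+\tau)\,d\tau,\qquad U=(x-m)^\top A^{-1}(x-m).$$

The signal $m$ is bounded and satisfies $\dot m=A(m-v)$. Between activations, $\dot U=-2(x-m)^\top(m-v)$.

Put $z=A^{-1}(x-m)$. Adding $qu_e$ to $x$ changes $U$ by
$$2q\,u_e^\top z+q^2\rho_e\ \ge\ -(u_e^\top z)^2/\rho_e,$$
whatever the value of $q$. By (4),

$$\sum_ew_e\frac{(u_e^\top z)^2}{\rho_e}\le z^\top Lz=\|x-m\|^2.$$

The compensation formula for Poisson processes, applied conditionally on $v$, gives

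$$\mathbb EU(T)\ge-\mathbb E\int_0^T\big(\|x-m\|^2+2(x-m)^\top(m-v)\big)dt=\|m-v\|_T^2-\|x-v\|_T^2.$$

Next, (5) implies

$$\frac d{dt}(\xi-m)^\top A^{-1}(\xi-m)=2\|m-v\|^2-2\|\varepsilon[v]\|^2.$$

Since $\xi$ and $m$ are bounded, $\|m-v\|_T^2-\|\varepsilon[v]\|_T^2$ is bounded in $T$. There is therefore a $D$, independent of $T$, such that

$$\|\varepsilon[v]\|_T^2\le\|x-v\|_T^2+D\,\mathbb E\|x(T)-v(T)\|^2+D.$$

Averaging over the horizons in $[T,T+\tau]$ yields

$$\|\varepsilon[v]\|_T^2\le(1+D/\tau)\|x-v\|_{T+\tau}^2+D.$$

Divide by $T$, let $T\to\infty$, and then let $\tau\to\infty$. ∎

### B. A distributed tracker

Suppose now that agent $i$ observes only $v_i$, causally. It splits this signal into frequency bands, and each band is handled by a separate feedback loop.

The tracker runs more slowly than the activations, by a factor $K\ge1$ fixed below. **For the rest of Section III, one unit of time stands for $K$ original units.** Edge $e$ then has rate $Kw_e$, and $\varepsilon[v]$ has transfer function $s(sI+KA)^{-1}\Pi$.

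*Bands.* Let $M=\lceil\log_2(3nw_{\max})\rceil$ and $\Gamma=\{2^{-M},2^{-M+1},\dots,2^M\}$. By (4),

$$2^{-M}\le\nu_2\le\nu_n\le2^M/3.\tag{6}$$

Let $\ell(s)=(1+3s)/(1+s)^3$. Set $\ell_\gamma(s)=\ell(s/\gamma)$, except that $\ell_{2^M}=1$ and $\ell_{2^{-M-1}}=0$. The filters $\pi_\gamma=\ell_\gamma-\ell_{\gamma/2}$, for $\gamma\in\Gamma$, sum to $1$.

*Gains.* For uniform rates, let $a_i$ be the power of two in $[\sigma_i,2\sigma_i)$. Edge $e=(i,j)$ uses in band $\gamma$ the gain

$$k_e^\gamma(s)=\frac1{s+\gamma}+\frac1{s+1}+\frac1{s+a_i}+\frac1{s+a_j}.\tag{7}$$

The first term damps the loop at the frequency of its input. The other three absorb the disturbances caused by random activation times. For nonuniform rates, we use

$$k_e^\gamma(s)=\frac1{s+\gamma}+\frac1{|\Gamma|}\sum_{a\in\Gamma}\frac1{s+a}.\tag{8}$$

In both cases, $k_e^\gamma(s)=\sum_{a\in\Gamma}\theta^\gamma_{e,a}/(s+a)$, with nonnegative coefficients whose sum is at most $4$.

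*Updates.* Agent $i$ stores variables $x_i^\gamma$ and $z_i^{\gamma,a}$, initially zero, and integrates

$$\dot z_i^{\gamma,a}=y_i^\gamma-az_i^{\gamma,a},\qquad y_i^\gamma=\pi_\gamma v_i-x_i^\gamma.$$

When $e=(i,j)$ is activated, its endpoints perform, for each $\gamma$,

$$x^\gamma\leftarrow x^\gamma+\frac{\phi_e^\gamma}{Kw_e}u_e,\qquad\phi_e^\gamma=c_e\sum_a\theta^\gamma_{e,a}\big(z_i^{\gamma,a}-z_j^{\gamma,a}\big).\tag{9}$$

The output is $\mathcal Tv=\sum_\gamma x^\gamma$. It is linear in $v$, has zero sum, and changes only through pairwise exchanges. Each agent stores $O(M^2)$ numbers.

### C. Performance of the tracker

The averaged dynamics of band $\gamma$ is described by

$$Z_\gamma(s)=sI+\sum_ec_ek_e^\gamma(s)u_eu_e^\top.$$

This matrix preserves $\mathbf 1^\perp$. Its Hermitian part is positive definite on that subspace whenever $\operatorname{Re}s\ge0$. Hence

$$R_\gamma(s)h=\Big(y,\ \big(\sqrt{c_e}\,k_e^\gamma(s)\,u_e^\top y\big)_{e\in E}\Big),\qquad y=Z_\gamma(s)^{-1}\Pi h,$$

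defines a stable, strictly proper transfer matrix that does not depend on $K$. It maps a forcing to the resulting errors and normalized flows. We denote its impulse response by $\mathsf R_\gamma(t)$.

Let $\tilde\omega$ be the point of $[2^{-M},2^M]$ closest to $|\omega|$. For $a\in\Gamma$ and complex $h\perp\mathbf 1$, put

$$\Lambda_a(\omega)=\frac{\tilde\omega}a+\frac a{\tilde\omega},\qquad|h|_\omega^2=h^*(\omega^2I+L)^{-1}h.$$

**Proposition 3.** *Let $a\in\Gamma$ and $\theta\in(0,1]$ satisfy $\theta^\gamma_{e,a}\ge\theta$ for all $e$. Then, for all real $\omega$ and all $h\perp\mathbf 1$,*

$$\|R_\gamma(\mathrm i\omega)h\|\le24\,\theta^{-1}\Lambda_a(\omega)\,|h|_\omega.$$

*Proof.* Write $y=Z_\gamma(\mathrm i\omega)^{-1}h$, $Q=y^*Ly$ and $\varpi=\max(|\omega|,2^{-M})$. We have $|k_e^\gamma(\mathrm i\omega)|\le4/\varpi$ and

$$y^*h=\mathrm i\omega\|y\|^2+\sum_ec_ek_e^\gamma(\mathrm i\omega)|u_e^\top y|^2.\tag{10}$$

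We first note that

$$\varpi^2\|y\|^2\le\varpi|y^*h|+4Q.\tag{11}$$

This follows from (10) when $\varpi=|\omega|$, and from $\varpi\le\nu_2$ otherwise.

If $|\omega|\le2^M$, then $\operatorname{Re}k_e^\gamma\ge\theta a/(a^2+\varpi^2)=\theta/(\varpi\Lambda_a)$. The real part of (10) gives

$$Q\le\theta^{-1}\Lambda_a\varpi|y^*h|.\tag{12}$$

If $|\omega|>2^M$, then $9Q\le\varpi^2\|y\|^2$ by (6), so (12) follows from (11).

Set $X^2=\varpi^2\|y\|^2+Q$. Cauchy–Schwarz gives $|y^*h|\le X|h|_\omega$. Together with (11) and (12), this yields $X\le6\theta^{-1}\Lambda_a\varpi|h|_\omega$. We conclude using

$$\|R_\gamma(\mathrm i\omega)h\|^2\le\|y\|^2+16Q/\varpi^2\le16X^2/\varpi^2.\qquad∎$$

The randomness of the activations of $e$ perturbs the loop in the direction $u_e$. The next proposition, proved in the Appendix, bounds the effect of this perturbation in every band.

**Proposition 4.** *For all $\gamma\in\Gamma$ and $e\in E$,*

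$$\int_0^\infty\|\mathsf R_\gamma(t)u_e\|^2dt\le K_0\frac{w_e}{c_e},$$

*where $K_0\ge1$ is an absolute constant for uniform rates, and $K_0=CM^2$ otherwise.*

We fix $K=4K_0$.

**Theorem 1.** *Let $v$ be any bounded, progressively measurable signal, possibly depending on past activations. For every $T$,*

$$\|\Pi v-\mathcal Tv\|_T\le CK\,\|\varepsilon[v]\|_T.\tag{13}$$

*For uniform rates, the factor $CK$ is an absolute constant.*

*Proof.* Let
$$Y^\gamma=\big(\Pi y^\gamma,(\phi_e^\gamma/\sqrt{c_e})_e\big)\in\mathbb R^{V\cup E}.$$
Let $N_e$ count the activations of $e$, and set $W_e(t)=N_e(t)/(Kw_e)-t$. The $W_e$ are orthogonal martingales with variance rates $1/(Kw_e)$.

Rule (9) reads $dx^\gamma=\sum_eu_e\phi_e^\gamma\,(dt+dW_e)$, where $\phi_e^\gamma$ is continuous and adapted. Variation of constants gives $Y^\gamma=\bar Y^\gamma+\tilde Y^\gamma$. Here $\bar Y^\gamma$ is obtained from $\varepsilon[v]$ through the stable proper filter

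$$G_\gamma(s)=\pi_\gamma(s)R_\gamma(s)(sI+KA),$$

and

$$\tilde Y^\gamma(t)=-\sum_e\int_0^t\sqrt{c_e}\,\mathsf R_\gamma(t-\tau)u_e\,Y_e^\gamma(\tau)\,dW_e(\tau).$$

All bands use the same activations, so their noises are correlated. To avoid losing a factor $|\Gamma|$, we measure the family $Y=(Y^\gamma)_\gamma$ by the seminorm

$$\mathcal N(Y)^2=\sum_{q\in V\cup E}\ \sup_\zeta\ \mathbb E\int_0^T\Big\|\sum_\gamma Y_q^\gamma(t)\,\zeta_\gamma\Big\|^2dt.$$

The supremum is over deterministic families $(\zeta_\gamma)$ in the unit ball of any real Hilbert space. The value $\mathcal N(Y)$ is finite, because the system is linear, its input is bounded, and Poisson variables have all exponential moments. Taking all the $\zeta_\gamma$ equal shows that

$$\|\Pi v-\mathcal Tv\|_T=\Big\|\sum_\gamma\Pi y^\gamma\Big\|_T\le\mathcal N(Y).\tag{14}$$

*Contribution of the input.* We have $|\ell(\mathrm i\omega)|\le C\min(1,\omega^{-2})$ and $|1-\ell(\mathrm i\omega)|\le C\min(1,\omega^2)$. Hence $|\pi_\gamma(\mathrm i\omega)|\le C\Lambda_\gamma(\omega)^{-2}$ for all $\gamma\in\Gamma$, including the two extreme bands. Moreover, $|(\mathrm i\omega I+KA)h|_\omega\le K\|h\|$ for $h\perp\mathbf 1$.

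Proposition 3 with $a=\gamma$ and $\theta=1$ thus gives

$$\sum_\gamma\|G_\gamma(\mathrm i\omega)\|\le CK\sum_\gamma\Lambda_\gamma(\omega)^{-1}\le CK,$$

since $\Gamma$ is a geometric sequence. Let $\hat\varepsilon$ be the Fourier transform of $\varepsilon[v]$ restricted to $[0,T]$. Causality, Plancherel's identity and Minkowski's inequality, applied to each sample path, yield

$$\mathcal N(\bar Y)^2\le\mathbb E\int\Big(\sum_\gamma\|G_\gamma(\mathrm i\omega)\hat\varepsilon(\omega)\|\Big)^2\frac{d\omega}{2\pi}\le CK^2\|\varepsilon[v]\|_T^2.\tag{15}$$

*Contribution of the activations.* Fix a family $(\zeta_{\gamma,q})_\gamma$ for each $q$. In the direct sum over $q$ of the corresponding Hilbert-valued $L^2(\mathbb R_+)$ spaces, define

$$\zeta'_{\gamma,e}=\Big(t\mapsto\sqrt{c_e}\,[\mathsf R_\gamma(t)u_e]_q\,\zeta_{\gamma,q}\Big)_q.$$

Proposition 4 gives $\|\zeta'_{\gamma,e}\|^2\le K_0w_e$. By the Itô isometry and Fubini's theorem,

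$$\sum_q\mathbb E\int_0^T\Big\|\sum_\gamma\tilde Y_q^\gamma\zeta_{\gamma,q}\Big\|^2dt\le\sum_e\frac1{Kw_e}\,\mathbb E\int_0^T\Big\|\sum_\gamma Y_e^\gamma\zeta'_{\gamma,e}\Big\|^2d\tau\le\frac{K_0}K\mathcal N(Y)^2.$$

Taking suprema gives $\mathcal N(\tilde Y)\le\frac12\mathcal N(Y)$, and therefore $\mathcal N(Y)\le2\mathcal N(\bar Y)$. The result follows from (14) and (15). ∎

Inequality (13) is unaffected by the choice of time unit, and we now return to the original one.

## IV. Optimal error in open system

Define

$$H=r(rI+A)^{-1}\Pi,\qquad\Phi_{\rm ind}=\operatorname{tr}H=\sum_{k=2}^n\frac r{r+\nu_k},$$

$$\Phi_{\rm adv}=\operatorname{tr}H+\max_{\|\chi\|_\infty\le1}\|H\chi\|^2.$$

The trace accounts for the individual shocks caused by replacements. The second term accounts for a coordinated drift of the population.

We will use the following computation. A stationary scalar signal with autocovariance $e^{-a|t|}$, passed through $s/(s+\nu)$, has stationary mean square

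$$\int\frac{\omega^2}{\omega^2+\nu^2}\,\frac{2a}{\omega^2+a^2}\,\frac{d\omega}{2\pi}=\frac a{a+\nu}.\tag{16}$$

### A. Impact of replacements on the error

**Proposition 5.** *Let $v(t)$ be a fixed measurable function of the costs present at time $t$, with $\|v\|_\infty\le D$. Suppose that replacing agent $i$ changes each $v_j$, $j\ne i$, by at most $D/n$. Then*

$$\|\varepsilon[v]\|_T^2\le CD^2(\Phi T+C_G),$$

*where $\Phi$ is $\Phi_{\rm ind}$ or $\Phi_{\rm adv}$ according to the arrival model, and $C_G$ depends only on the network.*

*Proof.* Let $\delta^i(t)$ be the jump of $v$ that a replacement of $i$ would cause at time $t$. It is predictable once the random seeds of the arrival rule are included in the initial information. Its $i$-th entry is at most $2D$ in absolute value, and the remaining entries have total squared norm at most $D^2/n$. Hence

$$\Big\|\sum_i\delta^i\Big\|_\infty\le3D,\qquad\sum_i(\delta^i)^\top H\delta^i\le8D^2\operatorname{tr}H+2D^2\|H\|\le10D^2\operatorname{tr}H.\tag{17}$$

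*Adversarial arrivals.* Let $P$ project onto the eigenspaces of $A$ with $\nu_k>r$. The other nonzero modes satisfy $r/(r+\nu_k)\ge1/2$, so

$$\|(\Pi-P)\varepsilon[v]\|_T^2\le\|(\Pi-P)v\|_T^2\le4\|Hv\|_T^2\le4D^2\Phi_{\rm adv}T.$$

Let $\tilde N_i$ be the compensated replacement process of agent $i$. Then

$$P\varepsilon[v](t)=e^{-At}Pv(0)+r\int_0^te^{-A(t-\tau)}P\sum_i\delta^i\,d\tau+\sum_i\int_0^te^{-A(t-\tau)}P\delta^i\,d\tilde N_i.$$

We bound the three terms in $\|\cdot\|_T^2$, using (17) and the inequality $r/\nu_k\le2r/(r+\nu_k)$ on the range of $P$.

- The first is at most $nD^2/\nu_2$.
- The filter $1/(s+\nu_k)$ has gain $1/\nu_k$, so the second is at most $4\|H\sum_i\delta^i\|_T^2\le36D^2\Phi_{\rm adv}T$.
- By the Itô isometry, the third is at most
$$\frac r2\,\mathbb E\int_0^T\sum_i(\delta^i)^\top A^{-1}P\delta^i\,dt\le10D^2T\operatorname{tr}H.$$

*Independent arrivals.* The costs form a stationary process, which we extend to negative times. Let $\psi$ be the coordinate of $v$ along the $k$-th unit eigenvector of $A$.

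By the Efron–Stein decomposition [15], $\psi$ is an orthogonal sum $\sum_{S\subseteq V}\psi_S$, where $\psi_S$ depends only on the costs in $S$ and has zero mean in each of them. Its autocovariance is thus $\sum_{S\ne\emptyset}e^{-r|S||t|}\,\mathbb E\psi_S^2$. Its mean square jump at a replacement of $i$ is $2\sum_{S\ni i}\mathbb E\psi_S^2$.

By (16), the stationary error in this mode is

$$\sum_S\frac{r|S|}{r|S|+\nu_k}\mathbb E\psi_S^2\le\frac r{r+\nu_k}\sum_S|S|\,\mathbb E\psi_S^2.$$

The right-hand sides sum over $k$ to $\frac12\sum_i\mathbb E(\delta^i)^\top H\delta^i\le5D^2\operatorname{tr}H$. Finally, $\varepsilon[v]$ differs from its stationary version by $e^{-At}$ applied to a vector of $\mathbf 1^\perp$ of norm at most $nD$. This contributes only to $C_G$. ∎

### B. Algorithm and optimal error

The agents do not observe $x^*$, so they must first estimate it. Define the *demand curve* of agent $i$ and the average demand by

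$$g_i(p)=(f_i')^{-1}(\beta p),\qquad\bar g=\frac1n\sum_ig_i.$$

By Assumption 1, $|g_i(0)|\le1$ and the slopes of $g_i$ lie in $[1,\kappa]$. The optimality conditions read $x_i^*=g_i(p^*)$, where $\bar g(p^*)=b/n$. Consequently, $|p^*|\le B$, and $|g_i|\le2\kappa B$ on $[-B,B]$.

The algorithm runs the following three steps concurrently, with $g(p)=(g_i(p))_i$.

1. For $p\in[-B,B]$, the agents run the tracker on auxiliary variables and form $\hat g(p)=g(p)-\mathcal T[g(p)]$.
2. Agent $i$ takes the smallest minimizer $p_i$ of $|\hat g_i(p)-b/n|$ on $[-B,B]$, and sets $\hat x_i=g_i(p_i)$.
3. The allocation is $x=x(0)+\mathcal T[\hat x-x(0)]$.

At any time, $\hat g_i$ is a linear combination of the finitely many demand curves that have appeared so far, with coefficients independent of $p$. It is therefore Lipschitz, and step 2 is well defined. For uniform rates, agent $i$ needs only the parameters $b/n$, $\beta$, $M$ and $\sigma_i$.

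**Theorem 2.** *Under Assumptions 1 to 3 with uniform rates, for every graph and every $r>0$,*

$$\Phi_{\rm ind}\le\mathrm{Err}^*_{\rm ind}\le C\kappa^4B^2\,\Phi_{\rm ind},\qquad\tfrac15\Phi_{\rm adv}\le\mathrm{Err}^*_{\rm adv}\le C\kappa^4B^2\,\Phi_{\rm adv}.$$

*Both upper bounds are achieved by the algorithm above. The lower bounds are forced by quadratic costs chosen independently of the activations, and they hold even for centralized algorithms that know all future replacements.*

*For nonuniform rates, the same statements hold with the upper bounds multiplied by $M^8$, where $M=\lceil\log_2(3nw_{\max})\rceil$.*

*Proof.* *Lower bounds.* Take $f_i(x)=\frac\beta2(x-\mu_i)^2$, so that $\Pi x^*=\Pi\mu$. We apply Proposition 2 with $v=\mu$.

If the minimizers are independent uniform signs, the autocovariance of $\mu$ is $e^{-r|t|}I$. Equation (16) then gives $\mathrm{Err}\ge\operatorname{tr}H$. This choice is allowed in both models.

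Now fix $\chi$ with $\|\chi\|_\infty\le1$. Give an agent arriving at position $i$ at time $t$ the minimizer $\chi_i\cos(rt)$. Then
$$\tfrac d{dt}\mathbb E\mu=r\big(\chi\cos(rt)-\mathbb E\mu\big),$$
so $\mathbb E\mu$ approaches $\chi\cos(rt-\pi/4)/\sqrt2$ exponentially fast. Jensen's inequality gives $\|\varepsilon[\mu]\|_T\ge\|\varepsilon[\mathbb E\mu]\|_T$, and hence

$$\mathrm{Err}\ge\tfrac14\big\|r(r^2I+L)^{-1/2}\Pi\chi\big\|^2\ge\tfrac14\|H\chi\|^2.$$

For the maximizing $\chi$, the larger of the two bounds is at least $\Phi_{\rm adv}/5$.

*Upper bounds.* Write $\Theta=\Phi T+C_G$, with $\Phi$ as in Proposition 5. The error in step 1 is

$$d(p):=\hat g(p)-\bar g(p)\mathbf 1=\Pi g(p)-\mathcal T[g(p)].$$

Let $g_i'$ denote the upper right derivative. By linearity, $d'(p)=\Pi g'(p)-\mathcal T[g'(p)]$ for almost every $p$. Proposition 5 applies to $g(0)$ with $D=1$, and to $g'(p)$ with $D=\kappa$. Moreover,

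$$\Delta_i^2:=\sup_{|p|\le B}d_i(p)^2\le2d_i(0)^2+2B\int_{-B}^Bd_i'(p)^2dp.$$

Theorem 1 and Fubini's theorem therefore give $\|\Delta\|_T^2\le CK^2\kappa^2B^2\Theta$.

The slopes of $\bar g$ are at least $1$, so the choice of $p_i$ implies

$$|p_i-p^*|\le|\bar g(p_i)-b/n|\le\Delta_i+|\hat g_i(p^*)-b/n|\le2\Delta_i.$$

It follows that

$$\|\hat x-x^*\|_T^2\le4\kappa^2\|\Delta\|_T^2\le CK^2\kappa^4B^2\Theta.\tag{18}$$

We next verify the hypotheses of Proposition 5 for $x^*$. Suppose that replacing $i$ moves $p^*$ by $\eta$. All $x_j^*$ with $j\ne i$ move in the same direction, each by an amount between $|\eta|$ and $\kappa|\eta|$. Their total displacement balances that of $x_i^*$, which is at most $4\kappa B$. Each of them thus moves by at most $4\kappa^2B/(n-1)\le8\kappa^2B/n$. Taking $D=8\kappa^2B$ gives

$$\|\varepsilon[x^*]\|_T^2\le C\kappa^4B^2\Theta.\tag{19}$$

Finally, let $v=\hat x-x(0)$, which is bounded and progressively measurable. Since $x^*$ and $x(0)$ are both feasible,

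$$x-x^*=(\mathcal Tv-\Pi v)+\Pi(\hat x-x^*).$$

Theorem 1 and the bound $\|\varepsilon[\hat x-x^*]\|_T\le\|\hat x-x^*\|_T$ yield

$$\|x-x^*\|_T\le CK\big(\|\varepsilon[x^*]\|_T+\|\hat x-x^*\|_T+\|\varepsilon[x(0)]\|_T\big).$$

The last term is bounded in $T$. By (18) and (19), $\mathrm{Err}\le CK^4\kappa^4B^2\Phi$. This concludes the proof, as $K$ is an absolute constant for uniform rates and $K=CM^2$ otherwise. ∎

### C. Tightness analysis

*a) Particular topologies.* The table gives the orders of the optimal errors for uniform rates, $r\le1$, and fixed $\kappa$ and $B$. On a torus of fixed dimension $d\ge1$, $\nu_k$ is of order $(k/n)^{1/d}$. The maximum over $\chi$ is attained there, up to a constant, by the slowest cosine.

| Graph | Independent arrivals | Additional term for adversarial arrivals |
|---|---|---|
| Complete | $r$ | $r^2/n$ |
| Torus, $d\ge2$ | $nr$ | $n\min(1,rn^{1/d})^2$ |
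| Cycle | $nr\log\big(1+\min(n,1/r)\big)$ | $n\min(1,rn)^2$ |

On the complete graph, both optimal errors are of order $\min(r,n)$ for all $r>0$. The general bound of [1] requires $r<1/(2\kappa)$, and is of order $nr$ for small $r$.

*b) Comparison with RCD.* For the quadratic costs used above, the mean of the RCD iterate conditional on $\mu$ satisfies $\dot{\bar x}=-\frac12L_G(\bar x-\mu)$, where $L_G$ is the unweighted Laplacian. By Jensen's inequality, the lower bounds of Theorem 2 apply to RCD with $A$ replaced by $L_G/2$.

On a cycle with $r=n^{-2}$, the worst-case error of RCD is therefore at least of order $1$ for independent arrivals, and at least of order $n$ for adversarial ones. In both models, the optimum is of order $(\log n)/n$.

*c) Message size.* For general costs, the variables of step 1 are curves. For quadratic costs these curves are affine, so two scalar copies of the tracker implement step 1 exactly.

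For other costs, step 1 can use the piecewise linear interpolants of the $g_i$ on a grid of mesh $\eta$ containing $0$ and $\pm B$. Their slopes still lie in $[1,\kappa]$, and interpolation adds at most $\kappa\eta$ to each $\Delta_i$. For uniform rates, the additional error is at most $Cn\kappa^4\eta^2$. Since $\operatorname{tr}H\ge(n-1)r/(r+n)$, a grid of $O(\sqrt{1+n/r})$ prices preserves Theorem 2. Choosing this grid requires a lower bound on $r$.

## V. Conclusion

For uniformly activated edges, we have determined how the optimal error of open resource allocation depends on the topology, the number of agents and the replacement rate. Central coordination and advance knowledge of the replacements improve it by at most a factor depending on $\kappa$ and $B$.

Three questions remain open. We do not claim that the factor $\kappa^4B^2$ is sharp, and we do not know whether the polylogarithmic loss for nonuniform rates is necessary. Finally, our algorithm uses the inheritance of memory. The lower bounds remain valid when an arriving agent inherits only its allocation, but we have not shown that they can be attained in that case.

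## Appendix

### A. Proof of Proposition 4 for uniform rates

We fix $\gamma$, omit it from the notation, and set $\underline\gamma=\min(\gamma,1)$. Every term $1/(s+a)$ of (7) has $a\ge\underline\gamma$. For $h\in\mathbb R^n$, define

$$F_h(s)=h^\top Z(s)^{-1}\Pi h,\qquad Q_h(\omega)=\|AZ(\mathrm i\omega)^{-1}\Pi h\|^2.$$

Let

$$J=\int_{\mathbb R}\frac{Q_{u_e}(\omega)}{\underline\gamma^2+\omega^2}\,d\omega.$$

*Step 1: reduction to $J\le C/c_e$.* By Plancherel's identity, the edge coordinates of $\mathsf R(t)u_e$ have total energy at most $16J/(2\pi)$.

Let $L_a=\sum_{e'}c_{e'}\theta_{e',a}u_{e'}u_{e'}^\top$. The vertex coordinates form the exponentially decaying solution $y$ of

$$\dot y=-\sum_aL_az_a,\qquad\dot z_a=y-az_a,\qquad y(0)=u_e,\quad z_a(0)=0.$$

Set $S=\sum_aL_a/a$ and $\tilde y=y-\sum_aL_az_a/a$. The term $1/(s+1)$ in (7) ensures that $S\succeq L$. We have $\dot{\tilde y}=-Sy$, and hence

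$$\frac d{dt}\Big(\tfrac12\tilde y^\top S^{-1}\tilde y-\sum_a\tfrac1{2a}z_a^\top L_az_a\Big)=-\|y\|^2+\sum_az_a^\top L_az_a.$$

Integrating, then using (3) and Plancherel's identity, gives

$$\int_0^\infty\|y\|^2dt=\tfrac12u_e^\top S^{-1}u_e+\sum_a\int_0^\infty z_a^\top L_az_a\,dt\le\frac1{2c_e}+\frac{4J}{2\pi}.$$

It thus suffices to prove $J\le C/c_e$.

*Step 2: low frequencies.* The real part of (10) and the term $1/(s+1)$ in (7) give

$$Q_h(\omega)\le(1+\omega^2)\operatorname{Re}F_h(\mathrm i\omega).\tag{20}$$

The function $F_h$ is stable and strictly proper. Poisson's formula for the half-plane therefore gives, for every $a>0$,

$$\int_{\mathbb R}\frac{\operatorname{Re}F_h(\mathrm i\omega)}{a^2+\omega^2}\,d\omega=\frac\pi aF_h(a).\tag{21}$$

Since $Z(\underline\gamma)\succeq L/(2\underline\gamma)$, inequality (3) implies $F_{u_e}(\underline\gamma)\le2\underline\gamma/c_e$. By (20) and (21), the frequencies $|\omega|\le1$ contribute at most $4\pi/c_e$ to $J$.

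*Step 3: a preliminary bound at high frequencies.* For a vector-valued function of $\omega$, define the seminorm

$$[y]^2=\int_{|\omega|\ge1}\frac{\|Ay(\omega)\|^2}{\omega^2}\,d\omega.$$

On this range, $Z=Z(\mathrm i\omega)$ is invertible on all of $\mathbb C^n$, and $AZ^{-1}=AZ^{-1}\Pi$.

Multiply (21) by $a^2$, use $F_h(a)\le\|h\|^2/a$, and let $a\to\infty$. Monotone convergence gives $\int\operatorname{Re}F_h(\mathrm i\omega)\,d\omega\le\pi\|h\|^2$. By (20),

$$[Z^{-1}h]^2\le2\pi\|h\|^2\qquad\text{for every }h\in\mathbb R^n.\tag{22}$$

*Step 4: diagonal entries.* Fix an agent $i$ and write $\sigma=\sigma_i$. We claim that

$$|Z_{ii}(\mathrm i\omega)|\ge C^{-1}\big(|\omega|+\sigma^2/|\omega|\big)\qquad\text{for }|\omega|\ge1.\tag{23}$$

By symmetry, take $\omega\ge1$. By (2) and (7), $\Sigma=Z_{ii}-\mathrm i\omega$ is a nonnegative combination of the numbers $1/(\mathrm i\omega+a)$. The total weight is $4\sigma^2$, and each of $a=1$ and $a=a_i$ has weight at least $\sigma^2$.

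If $\omega\ge3\sigma$, then $|\Sigma|\le4\sigma^2/\omega\le4\omega/9$. If $\omega\le3\sigma$, then

$$\operatorname{Re}\Sigma\ge\frac{\sigma^2a_i}{a_i^2+\omega^2}\ge\frac\sigma{13}\ge\frac\omega{39}.$$

In both cases, $\omega\le39|Z_{ii}|$. All the terms of $\Sigma$ lie in the same quadrant, so

$$\frac{\sigma^2}{\sqrt2\,\omega}\le\frac{\sigma^2}{|\mathrm i\omega+1|}\le|\Sigma|\le40|Z_{ii}|.$$

This proves (23).

*Step 5: improvement of (22) for $h=u_i$.* Group the neighbors of $i$ according to $a_j$:

$$h_a=\sum_{j\sim i,\ a_j=a}c_{ij}u_j,\qquad\bar h=\sum_ah_a.$$

Since $\sum_jc_{ij}=\sigma^2$ and $c_{ij}\le\min(\sigma,a_j)$, we have

$$\|\bar h\|^2\le\sigma^3,\qquad\|h_a\|^2\le\sigma^2\min(a,\sigma).$$

The $i$-th column of $Z$ is $Z_{ii}u_i-\sum_{j\sim i}c_{ij}k_{ij}u_j$. Multiplying it by $Z^{-1}$ and rearranging gives, with $s=\mathrm i\omega$,

$$Z^{-1}u_i=\frac{u_i}{Z_{ii}}+\Big(\frac1{s+\gamma}+\frac1{s+1}+\frac1{s+a_i}\Big)\frac{Z^{-1}\bar h}{Z_{ii}}+\sum_a\frac{Z^{-1}h_a}{(s+a)Z_{ii}}.$$

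By (23), $|(s+a)Z_{ii}|\ge C^{-1}\sigma\max(a,\sigma)$ for every $a>0$. We use $\|Au_i\|=\sigma$ and (23) for the first term, and (22) for the others:

$$[Z^{-1}u_i]\le C\Big(\int_{\mathbb R}\frac{\sigma^2\,d\omega}{(\omega^2+\sigma^2)^2}\Big)^{1/2}+C\frac{\sigma^{3/2}}{\sigma^2}+C\sum_{a\in\Gamma}\frac{\sqrt{\min(a,\sigma)}}{\max(a,\sigma)}\le\frac C{\sqrt\sigma}.$$

The last inequality holds because the sum is geometric on each side of $\sigma$.

For $e=(i,j)$, the frequencies $|\omega|\ge1$ therefore contribute to $J$ at most

$$[Z^{-1}u_e]^2\le C\Big(\frac1{\sigma_i}+\frac1{\sigma_j}\Big)\le\frac C{c_e}.$$

Together with Steps 1 and 2, this proves the proposition. ∎

### B. Proof of Proposition 4 for nonuniform rates

By (8), Proposition 3 applies with $\theta=1/|\Gamma|$ and any $a\in\Gamma$. For each $\omega$, choose $a$ within a factor $2$ of $\tilde\omega$, so that $\Lambda_a(\omega)\le5/2$. Plancherel's identity then gives

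$$\int_0^\infty\|\mathsf R_\gamma(t)u_e\|^2dt\le CM^2\int_{\mathbb R}u_e^\top(\omega^2I+L)^{-1}u_e\,\frac{d\omega}{\pi}=CM^2\rho_e=CM^2\frac{w_e}{c_e}.\qquad∎$$
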